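# An approximate bundle method with strong convergence and optimal gap bound for monotone variational inequalities on bounded sets under unknown oracle errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a generalized variational inequality in a Hilbert space, given by a maximal monotone multivalued operator $F$, a convex function $\varphi$ and a closed convex set $C$ interior to their domains. Shen and Pang proved convergence of an approximate bundle method under a gap function hypothesis, with exact values of $F$ and weighted summable errors in $\varphi$. We add occasional restarts to their iteration and let a locally bounded oracle evaluate both $F$ and $\varphi$ with bounded errors that are unknown and need not vanish. For bounded $C$, the method either stops or its whole sequence of iterates converges strongly, and the dual gap of the final point does not exceed the largest error. If the errors obey known vanishing tolerances and a solution exists, the iterates converge strongly to a solution, also for unbounded $C$. Given bounds on the diameter of $C$ and on the oracle vectors, a second inner loop keeps strong convergence and brings the gap within $O(1/\sqrt n)$ of the largest error after $n$ oracle calls. Among dimension-free bounds, this order and the coefficient of the error are optimal.

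**Keywords:** generalized variational inequality; auxiliary problem principle; bundle method; inexact oracle; strong convergence; oracle complexity.

**AMS Subject Classification:** 49J40; 47H05; 65K15; 90C25.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, $F$ a monotone multivalued operator, and $\varphi:H\to\mathbb R\cup\{+\infty\}$ a proper l.s.c. convex function. We are concerned with the problem

$$
\text{(P)}\qquad \text{find } x^*\in C,\ r^*\in F(x^*)\ \text{ with }\ \langle r^*,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0\quad\forall x\in C.
$$

Its solution set is denoted by $S$. We measure the quality of $x\in C$ by the dual gap

$$
\operatorname{gap}(x)=\sup_{y\in C,\ r\in F(y)}\Psi(x;y,r),\qquad \Psi(x;y,r)=\langle r,x-y\rangle+\varphi(x)-\varphi(y).
$$

For $F=0$ this equals $\varphi(x)-\inf_C\varphi$.

Cohen's auxiliary problem principle [1] uses a strongly convex function $h$ and its Bregman distance $D(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. Salmon, Strodiot and Nguyen [2] combined it with a piecewise linear model $\theta\le\varphi$. A serious step from $y$ then solves

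$$
\min_{x\in C}\{\theta(x)+\langle r,x-y\rangle+\mu^{-1}D(x,y)\},\qquad r\in F(y). \tag{1.1}
$$

Shen and Pang [3] built the model from approximate values and subgradients of $\varphi$, with prescribed accuracies $\varepsilon^k$. Their main result [3, Theorem 3.2] assumes that $F$ and the approximate subgradients are bounded on bounded sets, and that the normalized stepsizes $\lambda_k$ are nonincreasing with

$$
\sum\lambda_k=\infty,\qquad\sum\lambda_k^2<\infty,\qquad\sum\lambda_k\varepsilon^k<\infty. \tag{1.2}
$$

It also needs a weakly l.s.c. function $l\ge0$, Lipschitz on bounded sets and vanishing exactly on $S$, such that, for some $x^*\in S$ and $\alpha>0$,

$$
\langle r,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge\alpha\, l(x)\qquad\forall x\in C,\ r\in F(x). \tag{1.3}
$$

The conclusion is that weak cluster points solve (P). Weak convergence is obtained if $\nabla h$ is weakly continuous, and strong convergence if moreover $l$ is strongly convex.

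The introduction of [3] also mentions oracles whose accuracy is fixed and possibly unknown, as in Lagrangian relaxation. Condition (1.2) excludes them. We treat this case, and we allow errors in $F$ as well. At a point $y^i\in C$, our oracle returns a vector $r^i$ and a continuous affine function $\ell^i$ with slope $s^i$ such that

$$
\begin{gathered}
\ell^i\le\varphi\ \text{ on } H,\qquad \ell^i(y^i)\ge\varphi(y^i)-\varepsilon_i',\\
\langle r^i-r,\,y^i-y\rangle\ge-\varepsilon_i''\qquad\forall y\in C,\ r\in F(y).
\end{gathered}\tag{1.4}
$$

The numbers $\varepsilon_i',\varepsilon_i''\ge0$ are not reported. We write

$$
g^i=r^i+s^i,\qquad \varepsilon_i=\varepsilon_i'+\varepsilon_i'',\qquad \varepsilon=\sup_i\varepsilon_i .
$$

The oracle of [3] has $\varepsilon_i''=0$. For bounded $C$ one may take $\varepsilon_i''=\operatorname{dist}(r^i,F(y^i))\operatorname{diam}C$. Linearizations that exceed $\varphi$ by at most an unknown constant are covered by adding that constant to $\varphi$.

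We prove two results under Assumption A below, which asks for maximal monotonicity, an interiority condition, and a locally bounded oracle with $\varepsilon<\infty$.

- **Theorem 3.1** concerns the iteration (1.1) with occasional restarts. If $C$ is bounded, it stops at, or converges strongly to, a point with gap at most $\varepsilon$. If the errors respect known vanishing tolerances and $S\ne\emptyset$, it converges strongly to a solution for any $C$. The theorem needs neither (1.3), nor weak continuity of $\nabla h$, nor boundedness on bounded sets, nor the two summability conditions in (1.2).
- **Theorem 3.2** uses a different inner loop, based on metric projections and known bounds $\operatorname{diam}C\le d$ and $\|g^i\|\le M$. Its outputs converge strongly, and after $n\ge4$ oracle calls the output has gap at most $\varepsilon+76Md/\sqrt n$.

Some change to the algorithm of [3] is unavoidable. If $F$ is the rotation by $\pi/2$ on $C=\mathbb R^2$, $\varphi=0$ and $h=\frac12\|\cdot\|^2$, each step (1.1) multiplies the distance to the solution by $\sqrt{1+\mu^2}$.

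Earlier work has mostly treated unknown errors and strong convergence separately. For minimization with unknown errors, the bundle methods of Hintermüller [4], Kiwiel [5] and de Oliveira, Sagastizábal and Lemaréchal [6] give approximate optimality of cluster points or of limiting values. Kerger et al. [7] transfer bounds on values from exact to inexact oracles. For variational inequalities, Stonyakin et al. [8] bound the gap of averaged points under an inexact oracle; see also [9] for a bundle method with inexact data and [10] for proximal and Tseng iterations with nonsummable errors. Strong convergence is classically obtained by iterative regularization [11, 12], where the perturbations must vanish in step with the regularization parameter, or by projections onto outer approximations [13, 14].

To our knowledge, strong convergence of the whole sequence under arbitrary bounded unknown errors, with no loss in accuracy, is new. Even for exact oracles, we know of no earlier method for general bounded multivalued monotone operators whose outputs both converge strongly and have gap $O(1/\sqrt n)$.

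Several ingredients are borrowed. The restart is the shrinking projection step of Takahashi, Takeuchi and Kubota [15]. The averaging of cuts follows the accuracy certificates of Nemirovski, Onn and Rothblum [16]. The second inner loop is a form of Nesterov's dual averaging [17], with the constraint handled as in Cutkosky and Orabona [18]. Its stepsize rule is related to Kiwiel's noise attenuation [5] and to the betting schemes in [18]. We add two observations: inconsistent cuts certify a point of the best possible accuracy, and a stepsize growing like the square root of the depth of the aggregate cut localizes the trial points at only a constant cost in complexity.

Section 2 describes the algorithm and its two inner loops. Section 3 shows what no method can achieve and then proves the two theorems.

## 2. An approximate algorithm with certified cuts for problem (P)

**Assumption A.**

- $F$ is maximal monotone and $C\subseteq\operatorname{int}(\operatorname{dom}F)\cap\operatorname{int}(\operatorname{dom}\varphi)$.
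- $h:H\to\mathbb R$ is continuously differentiable. On $C$ it is strongly convex with modulus $\beta>0$, and $\nabla h$ is Lipschitz with constant $L$.
- The oracle satisfies (1.4) with $\varepsilon<\infty$, and $\{g^i\}$ is bounded whenever $\{y^i\}$ converges strongly.

The boundedness of $\{g^i\}$ is automatic if $\operatorname{dist}(r^i,F(y^i))$ is bounded. Indeed, $F$ is locally bounded on the interior of its domain and $\varphi$ is continuous on the interior of its domain [19], while $\rho\|s^i\|\le\sup_{B(y^i,\rho)}\varphi-\varphi(y^i)+\varepsilon$ for every $\rho>0$. Operators that are not maximal are discussed in Remark 3.1. As in [2, 3], all subproblems are solved exactly.

For $x,u,y\in C$ we have $\frac\beta2\|x-u\|^2\le D(x,u)\le\frac L2\|x-u\|^2$ and

$$
\langle\nabla h(u)-\nabla h(x),y-u\rangle=D(y,x)-D(y,u)-D(u,x). \tag{2.1}
$$

By (1.4), for all $y\in C$ and $r\in F(y)$,

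$$
\Psi(y^i;y,r)-\varepsilon_i\ \le\ \langle r^i,y^i-y\rangle+\ell^i(y^i)-\varphi(y)\ \le\ \langle g^i,y^i-y\rangle. \tag{2.2}
$$

**Definition 2.1.** *Let $\delta\ge0$. A pair $(a,z)$, where $a$ is a continuous affine function and $z\in C$, is a $\delta$-certified cut if*

$$
\Psi(z;y,r)\le\delta-a(y)\qquad\forall y\in C,\ r\in F(y).
$$

Since $\Psi$ is convex in its first argument, a convex combination of $\delta$-certified cuts is $\delta$-certified. The algorithm stores one such cut per outer iteration and never uses the value of $\delta$.

**Certified Bundle Algorithm for Problem (P).** Choose $x^0\in C$. Set $Q_0=C$ and $k=0$.

*Step 1.* Run the inner loop from $x^k$ to obtain a cut $(a_k,z^k)$. Set $Q_{k+1}=\{y\in Q_k: a_k(y)\le0\}$.

*Step 2.* If $Q_{k+1}=\emptyset$, find $\pi_0,\dots,\pi_k\ge0$ with sum $1$ such that $\sum_m\pi_ma_m\ge0$ on $C$, and stop with $\hat x=\sum_m\pi_mz^m$.

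*Step 3.* Set $x^{k+1}=\operatorname{argmin}_{y\in Q_{k+1}}D(y,x^0)$, increase $k$ by one and return to Step 1.

The weights in Step 2 exist. If $Q_{k+1}=\emptyset$, the convex set $\{(a_0(y),\dots,a_k(y)):y\in C\}$ misses the open negative orthant of $\mathbb R^{k+1}$. A separating functional, suitably normalized, gives $\pi$.

The first inner loop is the iteration (1.1). Choose stepsizes $\lambda_i>0$, a partition of the indices into consecutive finite intervals $I_0,I_1,\dots$, and tolerances $e_k\ge0$ such that

$$
\sum_{i\in I_k}\lambda_i\ge1\quad\forall k,\qquad \tau_k:=e_k+\frac1{2\beta}\sum_{i\in I_k}\lambda_i^2\to0. \tag{2.3}
$$

If $\lambda_i\to0$, $\sum\lambda_i=\infty$ and $e_k\to0$, then (2.3) holds when each $I_k$ is as short as the first condition permits. When nothing is known about the errors, one may take $e_k=0$.

**Inner Loop I.** Let $i_k=\min I_k$ and $y^{i_k}=x^k$. For $i\in I_k$, call the oracle at $y^i$ and choose a continuous convex function $\theta^i$ with $\ell^i\le\theta^i\le\varphi$ on $C$. Put $\mu_i=\lambda_i/\max\{1,\|g^i\|\}$ and compute

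$$
u^i=\operatorname{argmin}_{x\in C}\{\theta^i(x)+\langle r^i,x-y^i\rangle+\mu_i^{-1}D(x,y^i)\}.
$$

If $i+1\in I_k$, set $y^{i+1}=u^i$. For $j\in I_k$ define

$$
\sigma_j=\sum_{i=i_k}^j\mu_i,\qquad \bar y^j=\frac1{\sigma_j}\sum_{i=i_k}^j\mu_iy^i,\qquad c_j(y)=\frac{D(y,u^j)-D(y,x^k)-\tau_k}{\sigma_j}.
$$

Return $(a_k,z^k)=(c_j,\bar y^j)$ for an index $j$ attaining $\rho_k:=\max_{j\in I_k}\|u^j-x^k\|$.

The model $\theta^i$ may be $\ell^i$ alone, or the maximum of $\ell^i$ and finitely many other linearizations, such as those produced by the null steps of [3]. The function $c_j$ is affine, because (2.1) gives

$$
\sigma_jc_j(y)=\langle\nabla h(x^k)-\nabla h(u^j),y-x^k\rangle+D(x^k,u^j)-\tau_k. \tag{2.4}
$$

The part of the errors that the tolerances do not cover is measured by

$$
\bar\varepsilon=\min\Big\{t\ge0:\ \sum_{i\in I_k}\lambda_i(\varepsilon_i-t)_+\le e_k\ \text{ for every executed loop } k\Big\}\le\varepsilon. \tag{2.5}
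$$

**Proposition 2.1.** *Under Assumption A, Inner Loop I has the following properties.*

*(a) Each pair $(c_j,\bar y^j)$, $j\in I_k$, is $\bar\varepsilon$-certified.*

*(b) If $a_k(y)\le0$, then $\rho_k\le\frac{2L}\beta\|y-x^k\|+\sqrt{2\tau_k/\beta}$.*

*Proof.* (a) Let $y\in C$ and $r\in F(y)$. The optimality of $u^i$ and (2.1) give

$$
\mu_i[\theta^i(u^i)-\theta^i(y)+\langle r^i,u^i-y\rangle]\le D(y,y^i)-D(y,u^i)-D(u^i,y^i).
$$

We have $\theta^i(u^i)\ge\ell^i(y^i)+\langle s^i,u^i-y^i\rangle$ and $\theta^i(y)\le\varphi(y)$. Together with (2.2), this yields

$$
\begin{aligned}
\mu_i[\Psi(y^i;y,r)-\varepsilon_i]&\le D(y,y^i)-D(y,u^i)+\mu_i\langle g^i,y^i-u^i\rangle-\tfrac\beta2\|u^i-y^i\|^2\\
&\le D(y,y^i)-D(y,u^i)+\lambda_i^2/(2\beta).
\end{aligned}
$$

Sum over $i_k\le i\le j$. Since $\mu_i\le\lambda_i$, (2.5) gives $\sum_i\mu_i(\varepsilon_i-\bar\varepsilon)\le e_k$. By convexity,

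$$
\sigma_j[\Psi(\bar y^j;y,r)-\bar\varepsilon]\le D(y,x^k)-D(y,u^j)+\tau_k=-\sigma_jc_j(y).
$$

(b) By (2.4), $a_k(y)\le0$ implies $\frac\beta2\rho_k^2\le L\rho_k\|y-x^k\|+\tau_k$. For $A,B\ge0$, the inequality $\rho^2\le A\rho+B$ implies $\rho\le A+\sqrt B$, and the claim follows. ∎

The second inner loop is designed for complexity. It requires a bounded set $C$ and known positive constants $d\ge\operatorname{diam}C$ and $M\ge\sup_i\|g^i\|$. We write $P_C$ for the metric projection and number the oracle calls from $1$ within each loop.

**Inner Loop II.** Put $N=N_k=2^{k+2}$, $G^0=0$ and $w_0=W_0=0$. For $i=1,\dots,N$, compute

$$
t_i=\sqrt{4/N+W_{i-1}},\qquad v^i=x^k-d\,t_iG^{i-1},\qquad y^i=P_C(v^i), \tag{2.6}
$$

and call the oracle at $y^i$. Let $\nu^i=(v^i-y^i)/\|v^i-y^i\|$, with $\nu^i=0$ if $v^i=y^i$. Set

$$
p^i=\frac{g^i+M\nu^i}{2M\sqrt N},\qquad G^i=G^{i-1}+p^i,
$$

$$
w_i=w_{i-1}+t_i\langle p^i,G^{i-1}\rangle,\qquad W_i=\max\{W_{i-1},w_i\},
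$$

$$
\bar y^i=\frac1i\sum_{m=1}^iy^m,\qquad c_i(y)=\frac{2M\sqrt N}{i}\big(d\,w_i+\langle G^i,y-x^k\rangle\big).
$$

If $w_i>\|G^i\|$, exit at once and return $(a_k,z^k)=(c_i,\bar y^i)$. If this never happens, the loop is called *complete*. In that case record $\xi^k=\bar y^N$ and return $(a_k,z^k)=(c_j,\bar y^j)$, where $j\in\{1,\dots,N\}$ satisfies $w_j=W_N$. Such an index exists because $w_1=0$.

**Proposition 2.2.** *Under Assumption A, with $d$ and $M$ as above, Inner Loop II has the following properties.*

*(a) Each pair $(c_i,\bar y^i)$ is $\varepsilon$-certified. If the loop is not complete, then $a_k>0$ on $C$.*

*(b) If the loop is complete, then $\operatorname{gap}(\xi^k)\le\varepsilon+38Md/\sqrt{N}$.*

*(c) If the loop is complete and $a_k(y)\le0$, then*

$$
\max_{1\le i\le N}\|y^i-x^k\|\le\frac{8d}{\sqrt{N}}+8\sqrt{d\,\|y-x^k\|}.
$$

*Proof.* (a) Let $y\in C$. The projection property gives $\langle\nu^i,y^i-y\rangle\ge0$. Hence

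$$
\langle g^i+M\nu^i,v^i-y\rangle\ge\langle g^i,y^i-y\rangle+(M-\|g^i\|)\|v^i-y^i\|\ge\langle g^i,y^i-y\rangle.
$$

By (2.6),

$$
\sum_{m=1}^i\langle p^m,y-v^m\rangle=d\,w_i+\langle G^i,y-x^k\rangle.
$$

It follows that $\frac1i\sum_{m\le i}\langle g^m,y^m-y\rangle\le-c_i(y)$. Now (2.2) and convexity prove the first assertion. The second follows from $\|y-x^k\|\le d$.

For the rest of the proof the loop is complete. Define $t_{N+1}$ by (2.6) and put $\Sigma_n=\sum_{i\le n}\langle p^i,G^{i-1}\rangle$. Since $\|p^i\|^2\le1/N$ and $\|G^n\|^2=\sum_{i\le n}\|p^i\|^2+2\Sigma_n$, we have

$$
\|G^n\|^2\le1+2\Sigma_n,\qquad \Sigma_n\ge-\tfrac12. \tag{2.7}
$$

We claim that

$$
\Sigma_n\le3\sqrt{W_n},\qquad\|G^n\|\le4\qquad(0\le n\le N). \tag{2.8}
$$

This is clear for $n=0$. Suppose it holds for all indices below $n$. For $i\le n$, using $t_i\ge2/\sqrt N$, we get

$$
0\le t_{i+1}^2-t_i^2=W_i-W_{i-1}\le|w_i-w_{i-1}|\le4t_i/\sqrt N\le2t_i^2.
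$$

Thus $t_i\le t_{i+1}\le2t_i$. Summation by parts gives

$$
\Sigma_n=\sum_{i=1}^n\frac{w_i-w_{i-1}}{t_i}=\frac{w_n}{t_n}+\sum_{i=1}^{n-1}w_i\Big(\frac1{t_i}-\frac1{t_{i+1}}\Big).
$$

The coefficients on the right are nonnegative, so replacing each $w_i$ by $W_i$ gives an upper bound. Therefore

$$
\Sigma_n\le\sum_{i=1}^n\frac{W_i-W_{i-1}}{t_i}=\sum_{i=1}^n\frac{t_{i+1}^2-t_i^2}{t_i}\le3(t_{n+1}-t_1)\le3\sqrt{W_n}.
$$

Suppose that $\gamma:=\|G^n\|>4$. Completeness means $w_i\le\|G^i\|$ for all $i$, so $W_n\le\gamma$. Then (2.7) gives $\gamma^2\le1+6\sqrt\gamma$, which is false for $\gamma\ge4$. This proves (2.8). In particular, $W_N\le4$.

(b) Let $j$ be the returned index. For $i>j$ we have $t_i=t_{j+1}\le\sqrt5$, since $N\ge4$. By (2.7) and (2.8),

$$
w_N=w_j+t_{j+1}(\Sigma_N-\Sigma_j)\ge-\sqrt5\,\big(\tfrac12+6\big)>-15.
$$

Hence $-c_N(y)\le\frac{2M}{\sqrt N}(15d+4d)$ for $y\in C$, and (a) gives the bound.

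(c) The inequality $a_k(y)\le0$ gives $d\,W_N\le\|G^j\|\,\|y-x^k\|\le4\|y-x^k\|$. Since $x^k\in C$,

$$
\|y^i-x^k\|\le\|v^i-x^k\|\le4d\,t_i\le4d\big(2/\sqrt N+\sqrt{W_N}\big).
$$

Combining the two estimates finishes the proof. ∎

## 3. Convergence analysis

**Lemma 3.1.** *Under Assumption A, $\operatorname{gap}$ is convex, l.s.c. and nonnegative on $C$, and it vanishes exactly on $S$.*

*Proof.* The function is a supremum of l.s.c. convex functions, and the choice $y=x$ shows that it is nonnegative. By monotonicity it vanishes on $S$.

For the converse we use Rockafellar's sum theorem [19]: the sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. Thus $T=F+\partial\varphi+N_C$ is maximal monotone, where $N_C$ is the normal cone operator. Let $\operatorname{gap}(x)=0$. For $y\in C$, $r\in F(y)$, $s\in\partial\varphi(y)$ and $\nu\in N_C(y)$,

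$$
\langle r+s+\nu,y-x\rangle\ge-\Psi(x;y,r)\ge0.
$$

Maximality gives $0\in T(x)$, and hence $x\in S$. ∎

In particular, $S$ is closed and convex. When it is nonempty, $x^\dagger$ denotes the unique minimizer of $D(\cdot,x^0)$ on $S$.

**Lemma 3.2.** *Suppose that Assumption A holds and all cuts $(a_k,z^k)$ are $\delta$-certified. Then exactly one of the following occurs:*

*(i) the algorithm stops, and $\operatorname{gap}(\hat x)\le\delta$;*

*(ii) the algorithm does not stop, and $\{x^k\}$ converges strongly to some $\hat x\in C$;*

*(iii) the algorithm does not stop, and $\|x^k\|\to\infty$.*

*If $\delta=0$ and $S\neq\emptyset$, then (ii) occurs and $D(\hat x,x^0)\le D(x^\dagger,x^0)$.*

*Proof.* If the algorithm stops, the pair $(\sum_m\pi_ma_m,\hat x)$ is $\delta$-certified and its affine part is nonnegative on $C$. This gives (i).

Otherwise, the optimality of $x^k$ and (2.1) give

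$$
D(y,x^k)\le D(y,x^0)-D(x^k,x^0)\qquad\forall y\in Q_k.
$$

The sets $Q_k$ are nested, so for $m\ge k$,

$$
\tfrac\beta2\|x^m-x^k\|^2\le D(x^m,x^0)-D(x^k,x^0).
$$

Thus $\{D(x^k,x^0)\}$ is nondecreasing. If it is bounded, then $\{x^k\}$ is a Cauchy sequence and (ii) holds. If it is unbounded, then $D(x^k,x^0)\le\frac L2\|x^k-x^0\|^2$ gives (iii).

Finally, let $\delta=0$ and $S\ne\emptyset$, and let $r^\dagger\in F(x^\dagger)$ be as in (P). Then $a_k(x^\dagger)\le-\Psi(z^k;x^\dagger,r^\dagger)\le0$. So $x^\dagger$ lies in every $Q_k$, the algorithm does not stop, and $D(x^k,x^0)\le D(x^\dagger,x^0)$ for all $k$. ∎

Before stating the theorems we record three limitations, which explain their form. Here a *method* is a deterministic rule that chooses trial points and outputs in $C$ from the previous oracle answers.

**Proposition 3.1.** *Let $\eta>0$, and consider oracles with errors at most $\eta$.*

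*(a) No method can guarantee, in all dimensions, a final point with gap at most $c\eta$ for a fixed $c<1$.*

*(b) Suppose that the outputs of a method on $C=[0,1]$ converge for all such oracles. Then there are a problem and an oracle with only finitely many inexact answers for which the limit has gap at least $\eta/8$.*

*(c) Suppose that the outputs of a method on $C=[0,\infty)$ converge to a solution whenever the oracle is exact and $S\ne\emptyset$. Then there are a solvable problem and an oracle with errors at most $\eta$ for which the set of its trial points and outputs is unbounded.*

*Proof.* Throughout, $\varphi=0$ and $\ell^i=0$.

(a) Let $C$ be the unit simplex of $\mathbb R^m$, and let $F_j$ be constant, equal to $-\eta$ times the $j$-th unit vector. The answer $r^i=0$ has error at most $\eta$ for every $F_j$. The resulting final point $\hat x$ does not depend on $j$. Its gap for $F_j$ is $\eta(1-\hat x_j)$, which is at least $\eta(1-1/m)$ for some $j$.

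(b) Let $F_\pm\equiv\pm\eta/2$. The corresponding gaps are $\eta x/2$ and $\eta(1-x)/2$. Every sequence of answers in $\{\pm\eta/2\}$ has errors at most $\eta$ for both operators. Suppose that the assertion fails. Then, after any finite history, repeating the answer $\eta/2$ eventually brings the output below $1/4$, and repeating $-\eta/2$ eventually brings it above $3/4$. Alternating between the two produces outputs that do not converge, a contradiction.

(c) Let $F\equiv0$ and answer $r^i=-\eta \exp(-y^i)$. For $y\ge0$ we have $r^i(y^i-y)\ge-\eta y^i\exp(-y^i)\ge-\eta$, so the errors are at most $\eta$. Suppose that all trial points and outputs lie in $[0,b]$. The same answers are then exact for the continuous increasing function $\tilde F(y)=-\eta \exp(-y)+\eta(y-b)_+$. The problem for $\tilde F$ has a unique solution, and this solution exceeds $b$. This contradicts the hypothesis on the method. ∎

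Thus, for a method that always converges, the largest error cannot be replaced in the gap bound by a fixed fraction of it, or by $\limsup_i\varepsilon_i$. Under unknown errors, boundedness of $C$ cannot be replaced by mere solvability.

We now come to the main results.

**Theorem 3.1.** *Suppose that Assumption A and (2.3) hold, and run the algorithm with Inner Loop I. Let $\bar\varepsilon\le\varepsilon$ be given by (2.5).*

*(a) If $C$ is bounded, then either the algorithm stops at a point $\hat x$, or both $\{x^k\}$ and the whole sequence $\{y^i\}$ converge strongly to a point $\hat x\in C$. In both cases $\operatorname{gap}(\hat x)\le\bar\varepsilon$. For unbounded $C$, the only further possibility is $\|x^k\|\to\infty$.*

*(b) Let $C$ be arbitrary, and suppose that $\sum_{i\in I_k}\lambda_i\varepsilon_i\le e_k$ for all $k$. If $S\ne\emptyset$, then $\{x^k\}$ and $\{y^i\}$ converge strongly to the solution $x^\dagger$. If $S=\emptyset$, then $\|x^k\|\to\infty$.*

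*Proof.* (a) By Proposition 2.1(a), Lemma 3.2 applies with $\delta=\bar\varepsilon$. Only case (ii) needs further work.

Since $a_k(x^{k+1})\le0$, Proposition 2.1(b) gives

$$
\rho_k\le\frac{2L}\beta\|x^{k+1}-x^k\|+\sqrt{2\tau_k/\beta}\to0.
$$

For $i\in I_k$ we have $\|y^i-x^k\|\le\rho_k$, so $y^i\to\hat x$. By Assumption A, there is $K\ge1$ with $\|g^i\|\le K$ for all $i$.

Let $j(k)=\max I_k$. Then $\sigma_{j(k)}\ge1/K$ by (2.3), and $\bar y^{j(k)}\to\hat x$. Fix $y\in C$ and $r\in F(y)$. Proposition 2.1(a) and (2.4) give

$$
\Psi(\bar y^{j(k)};y,r)\le\bar\varepsilon+K\big(L\rho_k\|y-x^k\|+\tau_k\big).
$$

Letting $k\to\infty$, we obtain $\Psi(\hat x;y,r)\le\bar\varepsilon$. Hence $\operatorname{gap}(\hat x)\le\bar\varepsilon$.

(b) Here $\bar\varepsilon=0$. By (a) and Lemma 3.1, cases (i) and (ii) of Lemma 3.2 both yield $\hat x\in S$. So case (iii) holds if $S=\emptyset$. If $S\neq\emptyset$, Lemma 3.2 gives case (ii) with $D(\hat x,x^0)\le D(x^\dagger,x^0)$, and therefore $\hat x=x^\dagger$. ∎

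**Remark 3.1.** Theorem 3.1(b) covers the setting of [3, Theorem 3.2]. Given (1.2), take $e_k=\sum_{i\in I_k}\lambda_i\varepsilon^i$. Then (2.3) holds for every partition with $\sum_{i\in I_k}\lambda_i\ge1$, so the restarts may be as rare as one wishes.

In [3], $F$ is monotone on $H$ but not necessarily maximal. Applying the theorem to a maximal monotone extension of $F$ gives a strong limit $\hat x$ with $\operatorname{gap}(\hat x)=0$. Under (1.3), this point also solves (P) for $F$ itself. To see this, let $0<t\le1$, $y=(1-t)\hat x+tx^*$ and $r\in F(y)$. Then

$$
t\alpha\,l(y)\le-(1-t)\Psi(\hat x;y,r)-t\Psi(x^*;y,r)=\varphi(y)-(1-t)\varphi(\hat x)-t\varphi(x^*)\le0.
$$

So $l(y)=0$. Continuity of $l$ gives $l(\hat x)=0$ and $l(y^i)\to0$.

For Inner Loop II, define the output $\hat x_n$ after $n\ge4$ oracle calls as the point $\xi^k$ recorded by the last complete loop. If the algorithm has stopped after at most $n$ calls, put $\hat x_n=\hat x$ instead.

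**Theorem 3.2.** *Suppose that Assumption A holds, that $\operatorname{diam}C\le d$ and that $\|g^i\|\le M$ for all oracle answers, with $d,M>0$ known. Run the algorithm with Inner Loop II. Then, whatever the unknown error level $\varepsilon$,*

$$
\operatorname{gap}(\hat x_n)\le\varepsilon+\frac{76\,Md}{\sqrt n}\qquad\forall n\ge4, \tag{3.1}
$$

*and $\{\hat x_n\}$ converges strongly to a point $\hat x\in C$ with $\operatorname{gap}(\hat x)\le\varepsilon$. Unless the algorithm stops, the whole sequence of trial points also converges strongly to $\hat x$. If $\varepsilon=0$, then $\hat x=x^\dagger$. After $n$ calls the algorithm stores $O(\log n)$ cuts.*

*Proof.* By Proposition 2.2(a), Lemma 3.2 applies with $\delta=\varepsilon$, and a loop that is not complete makes the algorithm stop. Case (iii) is impossible because $C$ is bounded.

If the algorithm has stopped after at most $n$ calls, (3.1) follows from case (i). Otherwise let $k$ be the last complete loop. Then $n<N_0+\dots+N_{k+1}<4N_k$, and Proposition 2.2(b) gives (3.1).

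In case (i) the outputs are eventually equal to $\hat x$. In case (ii) all loops are complete, and Proposition 2.2(c) with $y=x^{k+1}$ shows that every trial point of loop $k$ lies within

$$
\frac{8d}{\sqrt{N_k}}+8\sqrt{d\,\|x^{k+1}-x^k\|}
$$

of $x^k$. This radius tends to zero. Hence the trial points and their averages $\xi^k$ converge strongly to $\hat x$. Lower semicontinuity of the gap and (3.1) give $\operatorname{gap}(\hat x)\le\varepsilon$.

If $\varepsilon=0$, then $\hat x\in S$ by Lemma 3.1, and the last assertion of Lemma 3.2 gives $\hat x=x^\dagger$. Finally, one cut is kept per loop and the loop lengths double. Within a loop, only the current cut and one cut attaining $W_i$ are needed. ∎

The coefficient of $\varepsilon$ in (3.1) is optimal by Proposition 3.1(a). The order $Md/\sqrt n$ is optimal among dimension-free bounds already for $F=0$ and an exact oracle, by the lower bound of Nemirovski and Yudin [20] for minimizing Lipschitz convex functions on a ball. We have not tried to optimize the constant $76$.

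## References

[1] G. Cohen, Auxiliary problem principle extended to variational inequalities, J. Optim. Theory Appl. 59 (1988), 325–333.

[2] G. Salmon, J. J. Strodiot and V. H. Nguyen, A bundle method for solving variational inequalities, SIAM J. Optim. 14 (2004), 869–893.

[3] J. Shen and L.-P. Pang, An approximate bundle method for solving variational inequalities, Commun. Optim. Theory 1 (2012), 1–18.

[4] M. Hintermüller, A proximal bundle method based on approximate subgradients, Comput. Optim. Appl. 20 (2001), 245–266.

[5] K. C. Kiwiel, A proximal bundle method with approximate subgradient linearizations, SIAM J. Optim. 16 (2006), 1007–1023.

[6] W. de Oliveira, C. Sagastizábal and C. Lemaréchal, Convex proximal bundle methods in depth: a unified analysis for inexact oracles, Math. Program. 148 (2014), 241–277.

[7] P. Kerger, M. Molinaro, H. Jiang and A. Basu, A universal transfer theorem for convex optimization algorithms using inexact first-order oracles, Proc. 41st International Conference on Machine Learning, PMLR 235, 2024.

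[8] F. Stonyakin, A. Gasnikov, P. Dvurechensky, M. Alkousa and A. Titov, Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle, arXiv:1806.05140.

[9] S. Zhang et al., A proximal bundle algorithm for solving generalized variational inequalities with inexact data, J. Phys.: Conf. Ser. 2905 (2024), 012020.

[10] B. K. Le, B. S. Mordukhovich and M. A. Théra, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536.

[11] A. B. Bakushinskii, Methods for the solution of monotone variational inequalities that are based on the principle of iterative regularization, USSR Comput. Math. Math. Phys. 17 (6) (1977), 12–24.

[12] Y. I. Alber, A. G. Kartsatos and E. Litsyn, Iterative solution of unstable variational inequalities on approximately given sets, Abstr. Appl. Anal. 1 (1996), 45–64.

[13] J. Y. Bello Cruz and A. N. Iusem, A strongly convergent direct method for monotone variational inequalities in Hilbert spaces, Numer. Funct. Anal. Optim. 30 (2009), 23–36.

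[14] W. van Ackooij, J. Y. Bello Cruz and W. de Oliveira, A strongly convergent proximal bundle method for convex minimization in Hilbert spaces, Optimization 65 (2016), 145–167.

[15] W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[16] A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010), 52–78.

[17] Yu. Nesterov, Primal-dual subgradient methods for convex problems, Math. Program. 120 (2009), 221–259.

[18] A. Cutkosky and F. Orabona, Black-box reductions for parameter-free online learning in Banach spaces, Proc. 31st Conference on Learning Theory, PMLR 75, 2018.

[19] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

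[20] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.
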